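# SHARP CONDITIONS FOR HIDDEN POTENTIALS IN SINGLE-POPULATION LOGIT DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entropy regularization is often justified by a contraction argument, which fails as soon as a game has two equilibria. Learning may still settle down, but proofs of this usually assume special structure, such as a potential. In this paper, we determine how much regularization makes that structure unnecessary for a single population. If the temperature exceeds 1/3, every matrix game with payoffs in [0,1] has a hidden potential that increases along the logit dynamics, and every trajectory converges to an equilibrium. At every temperature below 1/3, some three-action game has an attracting cycle. The result extends to twice continuously differentiable payoffs. It also shows that the sharp constant for convergence in the projected spectral norm is 3, whereas the sharp constant for uniqueness is 2. Damped responses reach an approximate equilibrium at a rate independent of the number of actions. The main step is a time-dependent form of Grünbaum's 4/3 bound for projections onto planes.

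## 1 INTRODUCTION

A population of learners changes its own environment. Agents move toward profitable actions, and this movement changes which actions are profitable. The same feedback arises when one policy is trained against copies of itself. Entropy regularization weakens the feedback by replacing the best action with a softmax, or logit, response.

Anonymous (2026) identifies when this response is a contraction. For inverse temperature $\beta$ and projected payoff matrix $W_{\tan}$, the condition $\beta\|W_{\tan}\|_2<2$ gives a unique, globally attracting equilibrium. A two-action example shows that 2 is optimal. In that example, however, learning continues to converge beyond the bound. Only uniqueness is lost.

Multiple equilibria and persistent oscillation are different failures. Convergence in the presence of multiple equilibria is usually proved with a potential, which requires symmetric interactions. A general game offers no obvious candidate. This leads to our question: *At what temperature does every single-population game acquire a potential for its logit dynamics?*

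We answer it for $C^2$ payoffs. Let $R_T$ be the range of the entries of the payoff Jacobian, after removing components that do not affect responses. Let $L_T$ be its projected spectral norm. If $\beta\min\{R_T,L_T\}<3$, we construct a function whose rate of increase is exactly the symmetrized relative entropy between the state and its response. Every trajectory converges, although its limit may depend on the start. The constant 3 is optimal for both quantities.

The range condition is the main contribution. A game with payoffs in $[0,1]$ has $R_T\le1$, while its spectral norm can grow linearly with the number of actions. We prove that the feedback expands areas at rate at most $2\beta R_T/3$, however the state moves. For constant coefficients this bound already implies Grünbaum's conjecture, proved by Chalmers & Lewicki (2010). We then turn contraction of areas into an explicit potential, which also controls damped and sampled responses.

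## 2 RELATED WORK

**Regularization and learning dynamics.** Convergence of perturbed best responses is known for potential, zero-sum, stable, and supermodular games, in the last case from almost every start (Hofbauer & Sandholm, 2002; 2007). Near-potential games admit convergence to neighborhoods of equilibria (Candogan et al., 2013). High-temperature conditions for general games give a unique attracting equilibrium (Cianfanelli & Como, 2025; Sun et al., 2024; Anonymous, 2026). Our condition allows multiple equilibria and imposes no sign or symmetry structure. Our sharpness example is a rock–paper–scissors Hopf bifurcation of the kind studied by Hommes & Ochea (2012).

**Contraction of areas.** Smith (1986) and Li & Muldowney (1995) showed that area contraction forces bounded trajectories to converge. Ofir et al. (2022) give criteria for feedback systems. Applied here, their network criterion reads $\beta^2(s_1^2+s_2^2)<8$, where $s_1,s_2$ are the largest singular values of $W_{\tan}$. In terms of the norm alone, this again gives 2. Our spectral condition is a short application of area contraction, whereas the range condition needs a new inequality. We have not found the explicit potential of Lemma 2 in this literature.

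**Projection constants.** Grünbaum (1960) conjectured that every plane in a real normed space is the range of a projection of norm at most $4/3$. Deręgowska & Lewandowska (2023) gave a short proof using a quartic majorant of $|t|$, an idea going back to König & Tomczak-Jaegermann (1994). We use that majorant, and a variational choice of coordinates in the spirit of Lewis (1978). Those arguments concern a fixed plane. Ours must also account for the motion of the plane.

## 3 THEORY

Theorem 1 gives the convergence condition, Theorem 2 bounds the growth of areas, and Theorem 3 treats learning algorithms.

### 3.1 A SHARP CONDITION FOR CONVERGENCE

Let $\Delta$ be the probability simplex in $\mathbb R^n$, with relative interior $\Delta^\circ$. Let $\mathcal T=\mathbf 1^\perp$, with orthogonal projection $\Pi$. The payoff map $G$ is $C^2$ on a neighborhood of $\Delta$. With softmax $\sigma$, the logit dynamics is

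$$\dot x=X(x):=F(x)-x,\qquad F(x)=\sigma(\beta G(x)).\tag{1}$$

Solutions starting in $\Delta$ lie in $\Delta^\circ$ for all $t>0$. The zeros of $X$ are the logit equilibria. We have $DF=\beta\Sigma(F)DG$, where $\Sigma(p)=\mathrm{Diag}(p)-pp^\top=\Pi\Sigma(p)\Pi$.

**The projected range.** For a matrix $W$, define

$$\operatorname{rng}(W)=\min\Big\{2\max_{i,j}|\widetilde W_{ij}|:\ \Pi\widetilde W\Pi=\Pi W\Pi\Big\}.$$

This is the smallest range of entries obtainable by adding constants to rows and columns. Set

$$R_T=\sup_{x\in\Delta}\operatorname{rng}(DG(x)),\quad L_T=\sup_{x\in\Delta}\|\Pi DG(x)\Pi\|_2,\quad q=\frac\beta3\min\{R_T,L_T\}.$$

If $G(x)=Wx+b$ with $W_{ij}\in[0,1]$, then $R_T\le1$ for every $b$ and $n$.

Since $\|v\|_2\le\|v\|_1/\sqrt2$ on $\mathcal T$, all $v,w\in\mathcal T$ satisfy

$$\beta|w^\top DG(x)v|\le\tfrac32q\|v\|_1\|w\|_1,\qquad \|DF(x)v\|_1\le\tfrac32q\|v\|_1.\tag{2}$$

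The second bound follows from the first by taking $w=\Sigma(F(x))y$ with $\|y\|_\infty\le1$, for which $\|w\|_1\le1$.

**Theorem 1.** *Let $G$ be $C^2$ and let $q<1$.*

*(a) There is a continuous $\Phi:\Delta\to\mathbb R$, of class $C^1$ on $\Delta^\circ$, whose critical points are exactly the logit equilibria. Along every solution of (1), for $t>0$,*

$$\frac{d}{dt}\Phi(x)=\mathrm{KL}(F(x)\,\|\,x)+\mathrm{KL}(x\,\|\,F(x)).\tag{3}$$

*(b) The solution from any $x_0\in\Delta$ converges to a logit equilibrium, and*

$$\int_0^\infty\|X(x(t))\|_1^2\,dt\le D(x_0):=\mathrm{KL}(x_0\,\|\,F(x_0))+\frac9{1-q}.\tag{4}$$

*(c) If $G$ is real analytic, for example affine, there are finitely many equilibria.*

*The constant 3 is optimal. For every $c>3$, some three-action affine system with $\beta\max\{R_T,L_T\}<c$ has an attracting periodic orbit.*

If $x_0=F(y)$ is itself a response, (2) bounds the oscillation of $\beta(G(y)-G(x_0))$ by 6. The first term of $D(x_0)$ is then at most 6, so (4) does not depend on $n$.

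**A three-action example.** We first prove optimality. For $0<\varepsilon\le1$, let $G(x)=Wx$ with

$$W=\begin{pmatrix}1&-\varepsilon&\varepsilon\\ \varepsilon&1&-\varepsilon\\ -\varepsilon&\varepsilon&1\end{pmatrix}.\tag{5}$$

Then $R_T\le1+\varepsilon$ and $L_T=\sqrt{1+3\varepsilon^2}\le1+\varepsilon$. Put $\zeta=e^{2\pi i/3}$, $z=\sum_jx_j\zeta^j$, and $\lambda=\beta(1+i\sqrt3\varepsilon)/3$. Up to a common constant, $\beta(Wx)_j=2\operatorname{Re}(\lambda z\bar\zeta^j)$. Expanding the softmax gives

$$\dot z=(\lambda-1)z+\tfrac12\bar\lambda^2\bar z^2-\tfrac12|\lambda|^2\lambda\,|z|^2z+O(|z|^4).$$

At $\beta=3$ the eigenvalues cross the imaginary axis transversally, at $\pm i\sqrt3\varepsilon$. The $\bar z^2$ term contributes a purely imaginary amount to the cubic normal-form coefficient (Kuznetsov, 2004, Section 3.5). That coefficient therefore has real part $-|\lambda|^2/2<0$. The Hopf theorem gives an attracting cycle for all $\beta$ slightly above 3. Taking $\varepsilon$ small proves the assertion.

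Shifting and rescaling $W$ gives such a cycle with payoffs in $[0,1]$ at any prescribed temperature $1/\beta<1/3$.

### 3.2 GROWTH OF AREAS

For $v,w\in\mathbb R^n$, let $v\wedge w$ be the vector of minors $(v_iw_j-v_jw_i)_{i<j}$.

**Theorem 2.** *Let $p(t)\in\Delta$ and $W(t)\in\mathbb R^{n\times n}$ be continuous, with $\operatorname{rng}(W(t))\le R$. Any two solutions in $\mathcal T$ of $\dot v=\Sigma(p(t))W(t)v$ satisfy, for $t\ge0$,*

$$\|v(t)\wedge w(t)\|_1\le\tfrac32\,e^{2Rt/3}\,\|v(0)\wedge w(0)\|_1.\tag{6}$$

The exponent is attained by $W=I_3$, uniform $p$, and $R=1$.

The proof uses a modified notion of area. Let $\mu$ be a finite, compactly supported positive measure on $\mathbb R^2$ whose support spans the plane. Define

$$h_\mu(y)=\int|\langle y,u\rangle|\,d\mu(u),\qquad P_\mu(y)=\int|y||u|\Big(1+\tfrac2{45}\cos4\angle(y,u)\Big)d\mu(u),$$

$$\mathcal E(\mu)=\int P_\mu\,d\mu,\qquad \Psi(\mu)=\min_{\det A=1}\mathcal E(A_\#\mu),\qquad \mathcal A(\mu)=\iint|\det(u,u')|\,d\mu\,d\mu.$$

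Here $|\cdot|$ is Euclidean length, and $A_\#\mu$ is the image of $\mu$ under the linear map $A$. The minimum exists because $\mathcal E(A_\#\mu)\to\infty$ as $\|A\|\to\infty$. Both $\Psi$ and $\mathcal A$ are invariant under linear maps of determinant one.

**Lemma 1.** *We have $0.476\,\Psi(\mu)\le\mathcal A(\mu)\le0.708\,\Psi(\mu)$. If $\mathcal E(\mu)=\Psi(\mu)$, then for every $y\in\mathbb R^2$,*

$$P_\mu(y)+\tfrac32h_\mu(y)\le2|y|\sqrt{\Psi(\mu)}.\tag{7}$$

Appendix A.1 gives the proof. The cosine term is needed. Without it, (7) would fail for equal masses at two orthogonal unit vectors.

*Proof of Theorem 2.* The cases $R=0$ and $v(0)\wedge w(0)=0$ are trivial. Otherwise rescale time so that $R=2$.

Put $u_i=(v_i,w_i)\in\mathbb R^2$. Then

$$\dot u_i=p_ig_i,\qquad g_i=f_i-\sum_lp_lf_l,\qquad f_i=\sum_jW_{ij}u_j.$$

The vectors $g_i$ are continuous in time and depend on $W$ only through $\Pi W\Pi$. At each fixed time we may therefore assume $|W_{ij}|\le1$. Record every increment separately in the measure

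$$\mu_t=\sum_i\delta_{u_i(0)}+\int_0^t\sum_ip_i(s)\,\delta_{g_i(s)}\,ds.$$

The triangle inequality gives

$$\sum_j|\langle y,u_j(t)\rangle|\le h_{\mu_t}(y)\qquad(y\in\mathbb R^2).\tag{8}$$

Fix $t$. Apply one linear map of determinant one to all vectors, at all times, so that $\mathcal E(\mu_t)=\Psi(\mu_t)$. The preceding relations are preserved. Since $\sum_ip_ig_i=0$, (8) implies

$$\sum_ip_i|g_i|^2=\sum_ip_i\langle g_i,f_i\rangle\le\sum_ip_i\,h_{\mu_t}(g_i).$$

Combining this with (7) yields

$$\sum_ip_iP_{\mu_t}(g_i)\le\sum_ip_i\Big(2|g_i|\sqrt{\Psi(\mu_t)}-\tfrac32|g_i|^2\Big)\le\tfrac23\Psi(\mu_t).$$

The functional $\mathcal E$ is quadratic with a symmetric kernel. Hence, as $s\downarrow0$,

$$\Psi(\mu_{t+s})\le\mathcal E(\mu_{t+s})=\Psi(\mu_t)+2s\sum_ip_iP_{\mu_t}(g_i)+o(s)\le\big(1+\tfrac43s\big)\Psi(\mu_t)+o(s).$$

Because $\mu_t\ge\mu_0$, the minimizing maps stay in a compact set on bounded time intervals. Thus $\Psi(\mu_t)$ is continuous in $t$, and Gronwall's inequality gives $\Psi(\mu_t)\le e^{4t/3}\Psi(\mu_0)$.

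Finally, apply (8) in each argument of the determinant, and then use Lemma 1:

$$2\|v(t)\wedge w(t)\|_1\le\mathcal A(\mu_t)\le\tfrac{0.708}{0.476}\,e^{4t/3}\mathcal A(\mu_0)\le3e^{4t/3}\|v(0)\wedge w(0)\|_1.\qquad\square$$

**Relation to Grünbaum's constant.** The maximal projection constant of real planes equals the supremum of $\lambda_1+\lambda_2$ over the matrices $\mathrm{Diag}(d)S$. Here $\lambda_1,\lambda_2$ are the two largest eigenvalues, $d$ is a probability vector, and $S$ is a symmetric sign matrix (see Basso, 2019). Take $W=\left(\begin{smallmatrix}S&-S\\-S&S\end{smallmatrix}\right)$ and $p=(d,d)/2$. Then $\Sigma(p)W$ acts as $\mathrm{Diag}(d)S$ on vectors $(v,-v)$. So the constant-coefficient case of Theorem 2 recovers the bound $4/3$.

**The spectral norm.** A simpler argument suffices in Euclidean geometry. The sum of the two largest eigenvalues of $\Sigma(p)$ is $\operatorname{tr}(Q\Sigma(p))$ for some orthogonal projection $Q$ of rank two. This is the variance of the planar point $Qe_i$ with $i\sim p$. These points have diameter at most $\sqrt2$. By Jung's theorem, a planar set of diameter $d$ lies in a disc of radius $d/\sqrt3$. The variance is therefore at most $2/3$.

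The logarithmic derivative of $\|v\wedge w\|_2$ is at most the sum of the two largest singular values of $\Sigma(p)\Pi W\Pi$. Consequently,

$$\frac d{dt}\log\|v\wedge w\|_2\le\tfrac23\|\Pi W\Pi\|_2.\tag{9}$$

### 3.3 POTENTIALS WITHOUT SYMMETRIC INTERACTIONS

Let $X$ be a $C^2$ vector field on an open convex subset $\mathcal D$ of a finite-dimensional affine space. Suppose its flow $\varphi^t$ exists in $\mathcal D$ for all $t\ge0$. We say that $X$ *contracts areas at rate* $\kappa>0$ if, for some constant $C$ and all $x,v,w$ and $t\ge0$,

$$\|D\varphi^t(x)v\wedge D\varphi^t(x)w\|\le Ce^{-\kappa t}\|v\wedge w\|.$$

The choice of norm affects only $C$.

**Lemma 2.** *Suppose $X$ contracts areas, and let $\omega$ be a $C^2$ one-form with bounded $d\omega$. Define the alternating form*

$$B=\int_0^\infty(\varphi^t)^*d\omega\;dt.$$

*There is a $C^1$ function $\Phi$ on $\mathcal D$ with*

$$d\Phi_x(v)=\omega_x(v)+B_x(X(x),v).\tag{10}$$

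*In particular, $d\Phi(X)=\omega(X)$.*

*Proof.* The integral converges uniformly, so $B$ is bounded and continuous. Let $B^T$ be the integral up to time $T$. Cartan's formula and the identity $D\varphi^tX=X\circ\varphi^t$ give

$$\omega+B^T(X,\cdot)=(\varphi^T)^*\omega-d\int_0^T\omega(X)\circ\varphi^t\,dt.$$

Integrate around a triangle $S\subset\mathcal D$. By Stokes' theorem, the right side gives $\int_S(\varphi^T)^*d\omega$, which tends to zero. The continuous form $\omega+B(X,\cdot)$ thus has zero circulation around every triangle. It is exact because $\mathcal D$ is convex. Finally, $B(X,X)=0$. □

The next lemma passes from small velocity to convergence. It is a standard argument for systems with one neutral direction (compare Hale & Raugel, 1992). Appendix A.2 proves the form we need.

**Lemma 3.** *Suppose $X$ contracts areas at rate $\kappa$ and has a compact zero set $Z$.*

*(a) Finitely many $C^1$ arcs cover $Z$. If $X$ is analytic, then $Z$ is finite.*

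*(b) A trajectory whose distance to $Z$ tends to zero converges to a point. The same holds for $x_{k+1}=x_k+\gamma X(x_k)$ if $\gamma>0$ and $\gamma\Lambda^2<2\kappa$, where $\Lambda$ bounds the spectral radius of $DX$ on $Z$.*

*Proof of Theorem 1(a)–(c).* If $v(t)$ solves the variational equation of (1), then $e^tv(t)$ solves the equation of Theorem 2 with $p=F(x(t))$ and $W=\beta DG(x(t))$. By (6) or (9), $X$ contracts areas on $\Delta^\circ$ at rate $2(1-q)$.

Apply Lemma 2 to the regularized payoff form

$$\omega_x(v)=\langle\beta G(x)-\log x,v\rangle=\langle\log F(x)-\log x,v\rangle,\qquad v\in\mathcal T.$$

Its exterior derivative is $d\omega(v,w)=\beta(w^\top DGv-v^\top DGw)$. Therefore

$$|d\omega(v,w)|\le\min\{\beta R_T\|v\wedge w\|_1,\ 2\beta L_T\|v\wedge w\|_2\}.$$

On $\mathcal T$ we have $\|v\wedge w\|_1\le\|v\|_1\|w\|_1$ and $\|v\wedge w\|_2\le\frac12\|v\|_1\|w\|_1$. Whichever quantity determines $q$, integrating (6) or (9) gives

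$$|B_x(v,w)|\le K\|v\|_1\|w\|_1,\qquad K=\frac{9q}{4(1-q)}.\tag{11}$$

Let $H$ be Shannon entropy. By (10), $\Phi-H$ has bounded derivative, so $\Phi$ extends continuously to $\Delta$. The identity $d\Phi(X)=\langle\log F-\log x,F-x\rangle$ is (3). It shows that $d\Phi\ne0$ away from equilibria. At an equilibrium both terms of (10) vanish. This proves (a).

To bound the total increase, fix $x_0,y\in\Delta$ and set $U=\Phi+\mathrm{KL}(\cdot\,\|F(x_0))$. Then

$$dU_x(v)=\beta\langle G(x)-G(x_0),v\rangle+B_x(X(x),v).$$

Integrate along the segment from $x_0$ to $y$, approximating by interior segments if necessary. Since $\|y-x_0\|_1\le2$ and $\|X\|_1\le2$, (2) and (11) give $U(y)-U(x_0)\le3q+4K\le9/(1-q)$. Hence

$$\max_\Delta\Phi-\Phi(x_0)\le D(x_0).\tag{12}$$

By Pinsker's inequality, the right side of (3) is at least $\|X\|_1^2$. This proves (4). The function $t\mapsto X(x(t))$ is Lipschitz and square integrable, so it tends to zero. Lemma 3 gives convergence and part (c). □

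For affine payoffs with symmetric $W$, we have $B=0$. Up to a constant, $\Phi$ is then the classical potential $H(x)+\frac\beta2x^\top Wx+\beta b^\top x$. In general, $B$ accumulates the asymmetry of the game along the future trajectory.

### 3.4 CONVERGENCE OF LEARNING DYNAMICS

Undamped responses can oscillate before the constant 3 is reached. For $W=-I_2$, the difference $m=x_1-x_2$ follows $m\mapsto-\tanh(\beta m/2)$, which has a two-cycle when $\beta>2$. Averaging restores convergence throughout the range $q<1$.

**Theorem 3.** *Let $G$ be $C^2$ and let $q<1$.*

*(a) Damped responses. If $0<\gamma\le(1-q)/6$, then $x_{k+1}=(1-\gamma)x_k+\gamma F(x_k)$ converges to a logit equilibrium from every $x_0\in\Delta$. For every $N\ge1$,*

$$\min_{k<N}\|F(x_k)-x_k\|_1^2\le\frac{2D(x_0)}{\gamma N}.$$

*(b) Sampled responses. Let $x_{k+1}=(1-\gamma_k)x_k+\gamma_k\widehat F_{k+1}$, where $\widehat F_{k+1}$ is the empirical distribution of one or more fresh draws from $F(x_k)$. Suppose the steps $\gamma_k\in(0,1]$ are deterministic, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Then $x_k$ approaches the set of equilibria almost surely. If $G$ is analytic, it converges almost surely to a single, possibly random, equilibrium.*

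*(c) Natural policy gradient with a shared policy. There is $\gamma_0>0$, depending on $G$ and $\beta$, such that*

$$\pi_{k+1}(i)\propto\pi_k(i)^{1-\gamma}\exp\{\gamma\beta G_i(\pi_k)\}$$

*converges to a logit equilibrium for every $0<\gamma\le\gamma_0$ and every full-support start.*

Appendix A.3 contains the proof. Take $\gamma=(1-q)/6$ in part (a) and start at any response. Then $O((1-q)^{-2}\epsilon^{-2})$ evaluations of $G$ find a point with $\|F(x)-x\|_1\le\epsilon$, with an absolute implied constant. Part (b) includes single-population stochastic fictitious play.

## 4 EXAMPLES

### 4.1 MULTIPLE EQUILIBRIA WITHOUT SYMMETRY

Divide $n=2r$ actions into two equal groups. For an arbitrary $E\in[0,1]^{n\times n}$, set

$$W_{ij}=0.95\cdot\mathbf 1\{i,j\text{ are in the same group}\}+0.05E_{ij},\qquad G(x)=Wx,\qquad\beta=2.9.$$

Let $m$ be the difference between the masses of the two groups. If $m\ge1/2$, the response has difference at least $\tanh(1.45\cdot0.425)>1/2$. Brouwer's theorem gives an equilibrium with $m\ge1/2$, and likewise one with $m\le-1/2$. No condition that implies uniqueness can apply.

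Testing $W$ on the vector of group signs also gives $L_T\ge0.9r$. Nevertheless $R_T\le1$, so Theorems 1 and 3 apply with $q\le29/30$ for every $E$ and $r$.

### 4.2 GENERALIZED ROCK–PAPER–SCISSORS

Anonymous (2026) examines twice the matrix (5) with $\varepsilon=1/2$, for which $L_T=\sqrt7$. Contraction certifies convergence at temperatures above $\sqrt7/2\approx1.32$. Theorem 1 lowers this to $\sqrt7/3\approx0.88$. The Hopf bifurcation occurs at temperature $2/3$.

## 5 CONCLUSION

For a single population, the sharp universal constant for convergence of logit dynamics is 3, in both the projected range and the projected spectral norm. Below it, every game with $C^2$ payoffs has a function obeying the same entropy identity as the potential of a symmetric game. Above it, three actions suffice for a stable cycle.

**Limitations and future work.** The endpoint $q=1$ is not treated. Our rates bound the equilibrium residual, rather than the distance to the limit. The results concern one population or one shared policy, and do not cover independent players with separate distributions. It remains open whether a time-dependent bound like Theorem 2 holds for $k$-dimensional volumes with the $k$-th maximal projection constant.

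## A PROOFS OF THE MAIN RESULTS

### A.1 THE PLANAR INEQUALITY

*Proof of Lemma 1.* Identify $\mathbb R^2$ with $\mathbb C$, write $\theta=\arg u$, and set

$$m_j=\int|u|e^{2ij\theta}\,d\mu(u),\qquad\text{so that}\qquad\mathcal E(\mu)=m_0^2+\tfrac2{45}|m_2|^2.$$

By invariance, we may assume $\mathcal E(\mu)=\Psi(\mu)$ for both assertions. By scaling and rotation, assume also $m_0=1$ and $y=1$. Write $\mathbb E$ for expectation under the probability measure $|u|\,d\mu$. In particular, $|m_j|\le1$.

**Optimality of the coordinates.** For small $\epsilon\in\mathbb C$, the map $u\mapsto(u+\epsilon\bar u)/\sqrt{1-|\epsilon|^2}$ has determinant one. Locally $|u|e^{2ij\theta}=u^{j+1/2}\bar u^{1/2-j}$, so the first variation of $m_j$ is

$$(j+\tfrac12)\,\epsilon\,m_{j-1}-(j-\tfrac12)\,\bar\epsilon\,m_{j+1}.$$

The first variation of $\mathcal E/2$ is therefore

$$\operatorname{Re}\Big(\bar\epsilon\big[m_1+\tfrac2{45}(\tfrac52\bar m_1m_2-\tfrac32\bar m_2m_3)\big]\Big).$$

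It vanishes for every $\epsilon$. Hence

$$m_1=\tfrac1{15}\bar m_2m_3-\tfrac19\bar m_1m_2,\qquad\text{and so}\qquad|m_1|\le\tfrac3{40}|m_2|.\tag{13}$$

**Comparison with area.** For independent angles $\theta,\theta'$,

$$\mathcal A=\mathbb E|\sin(\theta-\theta')|,\qquad \mathbb E\sin^2(\theta-\theta')=\tfrac12(1-|m_1|^2).$$

Thus $\frac12(1-\frac9{1600})\le\mathcal A\le1/\sqrt2$. Since $1\le\Psi\le47/45$, the first assertion follows.

**The majorant and its remainder.** Put $c=|\cos\theta|$. Expanding in powers of $c$ verifies

$$\tfrac32c=1+\tfrac7{12}\cos2\theta-\tfrac1{12}\cos4\theta-\delta(c),\qquad\delta(c)=\tfrac23(c-\tfrac12)^2(1-c)(2+c)\ge0.\tag{14}$$

The remainder controls the term $m_3$ that appears in (13). Since $1+c\le\frac23(2+c)$,

$$|1-e^{6i\theta}|^2=64(1-c^2)(c^2-\tfrac14)^2\le64(c+\tfrac12)^2\delta(c).$$

By (13), $\mathbb Ec^2=(1+\operatorname{Re}m_1)/2\le43/80<(3/4)^2$. Hence $\mathbb E(c+\frac12)^2\le(5/4)^2$. With $\bar\delta=\mathbb E\delta(c)$, Cauchy–Schwarz gives

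$$|1-m_3|\le10\sqrt{\bar\delta}.\tag{15}$$

**Conclusion.** We have $P_\mu(1)=1+\frac2{45}\operatorname{Re}m_2$ and $h_\mu(1)=\mathbb Ec$. Use (14), (13), and (15), in that order:

$$\begin{aligned}
P_\mu(1)+\tfrac32h_\mu(1)-2
&=\tfrac7{12}\operatorname{Re}m_1-\tfrac7{180}\operatorname{Re}m_2-\bar\delta\\
&=\tfrac7{180}\operatorname{Re}\big(\bar m_2(m_3-1)\big)-\tfrac7{108}\operatorname{Re}(\bar m_1m_2)-\bar\delta\\
&\le\tfrac7{18}|m_2|\sqrt{\bar\delta}-\bar\delta+\tfrac7{1440}|m_2|^2\\
&\le\big(\tfrac{49}{1296}+\tfrac7{1440}\big)|m_2|^2\le0.043\,|m_2|^2.
\end{aligned}$$

Since $|m_2|\le1$, we have $(1+0.0215|m_2|^2)^2\le1+0.0435|m_2|^2\le\Psi$. This proves (7). □

### A.2 CONVERGENCE TO A SINGLE EQUILIBRIUM

*Proof of Lemma 3.* Let $x^\star\in Z$ and $A=DX(x^\star)$, so that $D\varphi^t(x^\star)=e^{tA}$. Area contraction implies that the sum of any two eigenvalues of $A$, counted with multiplicity, has real part at most $-\kappa$.

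If $A$ is invertible, $x^\star$ is isolated. Otherwise zero is a simple eigenvalue, and all others have real part at most $-\kappa$. Write $x=x^\star+ae+w$, where $e$ spans $\ker A$ and $w\in\operatorname{ran}A$. By the implicit function theorem, the $\operatorname{ran}A$ component of $X$ vanishes near $x^\star$ exactly on a curve $w=\psi(a)$, with $\psi'(0)=0$. This curve contains all nearby zeros. Compactness gives the finite cover.

Suppose $X$ is analytic. The remaining scalar equation is analytic in $a$, so a nonisolated zero lies inside a whole arc of zeros. The nonisolated zeros therefore form a compact one-dimensional manifold without boundary. If it is nonempty, it contains a circle $\Gamma$ that the flow fixes pointwise. Choose a smooth compactly supported one-form $\eta$ with $\int_\Gamma\eta\ne0$, and a cone $S\subset\mathcal D$ spanning $\Gamma$. Then

$$\int_\Gamma\eta=\int_\Gamma(\varphi^t)^*\eta=\int_S(\varphi^t)^*d\eta\longrightarrow0,$$

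a contradiction. This proves (a).

For (b), the limit set is a compact connected subset of $Z$. In discrete time this uses the fact that the increments tend to zero. Suppose it is not a point. Being connected and locally contained in a curve, it contains an arc of zeros. Choose $x^\star$ inside that arc, and put $u=w-\psi(a)$.

Since $X$ vanishes on the curve near $x^\star$, we have $X(x)=Au+o(\|u\|)$ as $x\to x^\star$. It follows that

$$\dot u=Au+o(\|u\|),\qquad\text{or}\qquad u_{k+1}=(I+\gamma A)u_k+o(\|u_k\|).$$

On $\operatorname{ran}A$, every eigenvalue satisfies $\operatorname{Re}\lambda\le-\kappa$ and $|1+\gamma\lambda|^2\le1-2\gamma\kappa+\gamma^2\Lambda^2<1$. In an adapted norm, $u$ thus decays exponentially while the orbit stays in a small ball around $x^\star$.

The speed is $O(\|u\|)$, so the distance traveled in the ball is at most a constant times the starting value of $\|u\|$. Once the orbit comes close enough to $x^\star$, it remains in the ball and has finite length. It then converges, contrary to assumption. □

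### A.3 CONVERGENCE OF LEARNING DYNAMICS

**Damped responses.** Fix $x\in\Delta$. Put $v=X(x)$ and $x_s=x+sv$, which is interior for $0<s\le\gamma$. By (10) and $B(v,v)=0$,

$$\frac d{ds}\Phi(x_s)=\langle\log F(x)-\log x_s,v\rangle+\beta\langle G(x_s)-G(x),v\rangle+B_{x_s}(X(x_s)-v,v).$$

Since $F(x)-x_s=(1-s)v$, Pinsker's inequality bounds the first term below by $(1-s)\|v\|_1^2$. By (2), the second term is at least $-\frac32s\|v\|_1^2$. Also by (2), $X$ is $\frac52$-Lipschitz in $\ell_1$, so (11) bounds the third term below by $-\frac52Ks\|v\|_1^2$.

Because $\frac52(1+K)\le6/(1-q)$, integration gives

$$\Phi(x+\gamma v)-\Phi(x)\ge\gamma\Big(1-\frac{3\gamma}{1-q}\Big)\|v\|_1^2\ge\frac\gamma2\|v\|_1^2.$$

Summing and using (12) proves the rate and shows that $X(x_k)\to0$. Lemma 3 applies with $\Lambda=5/2$ and $\kappa=2(1-q)$. This proves Theorem 3(a).

**Sampled responses.** We use two results of Benaïm (1999).

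- Consider a bounded stochastic approximation with Lipschitz drift, bounded martingale-difference noise, and the stated steps. Its limit set is almost surely internally chain transitive (Propositions 4.1 and 4.2, and Theorem 5.7).
- Suppose a continuous function is constant along orbits in a compact invariant set $Z$, and strictly monotone along orbits outside $Z$. If its values on $Z$ have empty interior, every internally chain transitive set lies in $Z$ (Proposition 6.4).

Take the function $\Phi$ and the equilibrium set $Z$. By Lemma 3, finitely many $C^1$ arcs cover $Z$, and $d\Phi=0$ on $Z$. Sard's theorem for $C^1$ functions of one variable shows that $\Phi(Z)$ has measure zero. The limit set therefore lies in $Z$. It is connected, so it is a single point when $Z$ is finite. This proves Theorem 3(b).

**Natural policy gradient.** In centered scores $s=\Pi\log\pi\in\mathcal T$, the update is

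$$s_{k+1}=s_k+\gamma Y(s_k),\qquad Y(s)=\beta\Pi G(\sigma(s))-s.$$

The zeros of $Y$ form a compact set and correspond to logit equilibria. For $\gamma\le1$, every orbit is bounded. The Jacobian $DY=-I+\beta\Pi DG\,\Sigma(\sigma(s))$ is bounded on $\mathcal T$.

Consider the flow of $Y$. The transpose of its derivative over $[0,t]$ is the solution operator of $\dot v=-v+\beta\Sigma\,DG^\top v$, with the coefficients traversed in reverse time. Transposition preserves the projected range, the projected spectral norm, and the largest Euclidean expansion of areas. By (6) or (9), $Y$ contracts areas at rate $2(1-q)$.

Apply Lemma 2 with $\omega=\langle Y,\cdot\rangle$, and call the resulting function $V$. Since $Y$ is Lipschitz and $B$ is bounded and alternating, (10) gives

$$V(s+\gamma Y(s))-V(s)\ge\gamma(1-C\gamma)\|Y(s)\|_2^2$$

for a constant $C$ independent of $s$. The function $V$ is bounded along each orbit, so $Y(s_k)\to0$ for all sufficiently small $\gamma$. After decreasing $\gamma_0$ if necessary, Lemma 3 gives convergence. This proves Theorem 3(c). □
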